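\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\title{Echo Chambers without Clustering:\\ A Gaussian-Tail Criterion in the Spatial Game of Fake News}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In the spatial game of Jones, Pauls and Fu, static fact-checkers reward real news and fine fake news, while everyone else imitates a neighbor chosen in proportion to the exponential of its summed payoff. Simulations suggested that real news needs a positive density of fact-checkers to survive, and that long-lived echo chambers need a clustered network. We study the asynchronous game on sparse random networks of $N\to\infty$ individuals in which those who are not fact-checkers form a giant component. If the degree distribution has no Gaussian moment, real news can invade, and survives for a time exponential in $N$, at every positive density of fact-checkers. This holds for every selection strength and every positive reward and fine, however attractive fake news is. It includes Erd\H{o}s--R\'enyi networks, where the contact process has a positive threshold. When all degrees are at least three, the tail condition is also necessary for the conclusion to hold at all parameter values. For the original payoffs and small positive densities, we prove that the two kinds of news coexist for exponential time on heavy-tailed networks and on Erd\H{o}s--R\'enyi networks of large mean degree. Clustering is therefore not required for echo chambers in large populations.

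\section*{Significance Statement}
A well-connected individual surrounded by fact-checkers acts as a valve: it passes on true stories and almost never passes on false ones. We show that such a valve protects real news for a time whose logarithm is quadratic in its degree. This makes even Poisson fluctuations in degree enough to remove the survival threshold in sufficiently large networks.

\section{Background}

Ref.~\cite{JPF} modeled the competition between real and fake news as a coordination game on a network, policed by randomly placed fact-checkers. In its simulations, fake news eliminates real news when fact-checkers are scarce. At intermediate densities the minority survives for very long times, and this longevity is taken as the definition of an echo chamber. Echo chambers appeared on lattices, small worlds and a Twitter network, but not on Erd\H{o}s--R\'enyi or scale-free networks. The authors hypothesized that high clustering is essential, and left open which network properties matter.

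Several related models have been analyzed. Ref.~\cite{Mob} found the critical fraction of static facilitators needed to favor cooperation in a well-mixed population. Ref.~\cite{EL} treated death-birth games on homogeneous lattices, Ref.~\cite{STKC} studied coexistence times under environmental heterogeneity, and Ref.~\cite{PPK} studied where to place a bias in the voter model. Simulations have long shown that hubs can shelter cooperators \cite{SP}. On Erd\H{o}s--R\'enyi networks, rare favorable regions are known to slow the extinction of disordered epidemics \cite{MJCO,Dur24}.

The closest mathematical work concerns the contact process. A vertex of degree $D$ holds an infection for a time exponential in $D$, and such vertices can reinfect one another. This removes the epidemic threshold on power-law networks \cite{BBCS,CD} and for all degree distributions without an exponential moment \cite{HD,BNNS}. Ref.~\cite{BNNS} proved that an exponential moment restores the threshold, as happens on Erd\H{o}s--R\'enyi networks.

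We show that the fake news game has a different dividing line, the existence of a Gaussian moment. We borrow the strategy of linking long-lived neighborhoods from Refs.~\cite{BBCS,CD,HD,MMVY}, and a recursion for excursion times on trees from Ref.~\cite{BNNS}. The new ingredients are a tree of size $O(D)$ that holds real news for time $e^{\Omega(D^2)}$, and an upper bound showing that no finite tree does essentially better.

\section{Methods \& Model}

Each of $N$ individuals is independently a fact-checker ($C$) with probability $p$, and never changes. The others are \emph{spreaders}, who share real news ($A$) or fake news ($B$). The general payoff matrix, and the \emph{original payoffs} of Ref.~\cite{JPF}, are
\[
\bordermatrix{&A&B&C\cr A&a&b&\alpha\cr B&c&d&\gamma\cr C&0&0&0}
\qquad\text{and}\qquad
\bordermatrix{&A&B&C\cr A&1&0&1\cr B&0&2&-4\cr C&0&0&0}.
\]
We always assume $\alpha>0>\gamma$, and put $M=\max(|a|,|b|,|c|,\alpha,|\gamma|)$. As in the supplement of Ref.~\cite{JPF}, the payoff $\pi_x$ is the sum over the $k_x$ neighbors of $x$, and fitness is $e^{\beta\pi_x}$ with $\beta>0$.

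Updating is asynchronous. Each spreader, at rate one, chooses a neighbor with probability proportional to fitness and copies it. Fact-checkers may be left out of this choice, or included with the effect that nothing changes. Our proofs cover both conventions. A spreader with no spreader neighbors never changes.

The network is a configuration model, with loops removed and multiple edges merged. We assume that the empirical distribution of the prescribed degrees converges to the law of a random variable $\xi$, and that their mean converges to $\E\xi\in(0,\infty)$. The size-biased degree $\hat\xi$ has $\Pp(\hat\xi=j)=j\Pp(\xi=j)/\E\xi$. Throughout we assume
\begin{equation}\label{eq:super}
(1-p)\,\E(\hat\xi-1)>1,
\end{equation}
where the left side may be infinite. The spreaders then form a unique component $\mathcal G$ of linear size with high probability \cite{Jan,BR}. Locally the network converges to a Galton--Watson tree, with root degree $\xi$ and all other degrees distributed as $\hat\xi$. In particular, its average clustering coefficient tends to zero.

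Given its degrees, the Erd\H{o}s--R\'enyi network $G(N,\lambda/N)$ is a configuration model conditioned to be simple, an event of probability bounded away from zero. High-probability statements therefore transfer to it, with $\xi$ Poisson and \eqref{eq:super} reading $(1-p)\lambda>1$.

Small components can keep a strategy forever for trivial reasons, so we let $T_X$ be the first time that strategy $X$ is absent \emph{from $\mathcal G$}. In the \emph{balanced start}, spreaders choose $A$ or $B$ independently with probability $1/2$. In the \emph{single-seed start} for $X$, one uniformly chosen spreader plays $X$ and the rest play the other strategy.

We say that $X$ \emph{persists} if there is $\kappa>0$ such that, with high probability over the network and the fact-checkers, the event $T_X>e^{\kappa N}$ has probability $1-o(1)$ from the balanced start and at least $\kappa$ from the single-seed start. We say that $X$ \emph{fails to invade} if, from the single-seed start,
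\[
\lim_{t\to\infty}\limsup_{N\to\infty}\Pp(T_X>t)=0.
\]
All parameters are fixed as $N\to\infty$. Proofs are in the Supplementary Information.

\section{Results}

\subsection{The Survival Threshold Vanishes}

\begin{theorem}\label{t:zero}
Suppose that $\E e^{t\xi^2}=\infty$ for every $t>0$. Then real news persists for all payoffs with $\alpha>0>\gamma$, all $\beta>0$, and all $p>0$ satisfying \eqref{eq:super}. In particular it persists on $G(N,\lambda/N)$ whenever $0<p<1-1/\lambda$.
\end{theorem}

The structure responsible is a \emph{stronghold}. Its \emph{hub} $h$ is a spreader of degree $D$ whose only spreader neighbors are a \emph{gate} $g$ and $y_1,\dots,y_m$. Each $y_i$ has exactly one other spreader neighbor $z_i$, and $z_i$ has no spreader neighbor except $y_i$. We call $(y_i,z_i)$ an \emph{arm}. The gate and the arm vertices have degree at most a constant $K$, and $m$ is a small multiple of $D$.

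When the hub shares fake news, it is fined by almost $D$ fact-checkers. An arm sharing real news then copies it at rate $e^{-\Omega(D)}$. Any surviving arm can convert the hub back, and the hub can then restore all the other arms. To remove real news, order $D$ of these unlikely events must occur in quick succession. The lifetime is therefore $e^{\Omega(D^2)}$, whereas a stronghold in an Erd\H{o}s--R\'enyi network has probability $e^{-O(D\log D)}$.

\subsection{The Gaussian Condition Is Sharp}

\begin{theorem}\label{t:conv}
Suppose $\xi\ge3$. In each of the following cases, real news fails to invade for all sufficiently small $p>0$.
\begin{enumerate}
\item[(a)] $\E e^{5\beta M\xi^2}<\infty$ and $d\ge d_0$, where $d_0$ depends on $\beta$, $M$ and the law of $\xi$.
\item[(b)] The payoffs are the original ones, $\xi\equiv k$, and $e^{\beta k}>4ek(k+3)$.
\end{enumerate}
\end{theorem}

If some Gaussian moment is finite, case (a) applies for small $\beta$. This gives the criterion.

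\begin{corollary}
Let $\xi\ge3$. Real news persists for all payoffs with $\alpha>0>\gamma$, all $\beta>0$ and all $p>0$ satisfying \eqref{eq:super} if and only if $\E e^{t\xi^2}=\infty$ for every $t>0$.
\end{corollary}

At the value $\beta=1/2$ used in Ref.~\cite{JPF}, case (b) covers every $k\ge17$. With the original payoffs, the invasion threshold is thus positive on a random $17$-regular network and zero on an Erd\H{o}s--R\'enyi network of the same mean degree.

\subsection{Echo Chambers without Clustering}

\begin{theorem}\label{t:echo}
Take the original payoffs and any $\beta>0$.
\begin{enumerate}
\item[(a)] Suppose $\E e^{t\xi}=\infty$ for every $t>0$, and that \eqref{eq:super} holds. Both real and fake news persist if $p>0$ is sufficiently small. They also both persist whenever
\[
0<p<\min\Big(\frac16,\ \frac{\ell}{2+\ell}\Big),\qquad \ell=\Pp(\hat\xi=1).
\]
\item[(b)] Let $0<p<1/11$ and $0<\varepsilon<1/2$, and let $\lambda$ be sufficiently large. There are $t_1,\kappa>0$ such that on $G(N,\lambda/N)$, from the balanced start, the following holds with high probability. At all times in $[t_1,e^{\kappa N}]$, real news is present in $\mathcal G$ and is shared by at most $\varepsilon N$ individuals.
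\end{enumerate}
In both cases, from the balanced start, the consensus time $\min(T_A,T_B)$ lies between $e^{\Omega(N)}$ and $e^{O(N\log N)}$ with high probability.
\end{theorem}

For example, if $\Pp(\xi=j)\propto j^{-3}$ for $j\ge1$, then $\ell=6/\pi^2$ and part (a) covers all $0<p<1/6$. Each strategy can then invade the other, although the game is a coordination game. Theorem~\ref{t:echo} disproves the clustering hypothesis for large populations, on the two kinds of network that motivated it.

\subsection{Targeted Fact-checking}

When payoffs to real news are nonnegative, fake news has no comparable protection. One large stronghold can then decide the final outcome.

\begin{theorem}\label{t:target}
Fix payoffs with $a,b\ge0$, and fix $\beta$, $K$ and $\bar k$. There are $\varepsilon,L>0$ with the following property. Take any network with $N$ vertices and at most $\bar kN$ edges, and any placement of fact-checkers that contains a stronghold with $D\ge L\sqrt{N\log N}$ and $m=\lfloor\varepsilon D\rfloor$. From the balanced start, real news fixates in the spreader component of the hub with probability $1-o(1)$.
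\end{theorem}

A stronghold needs only $O(D)$ fact-checkers. They are placed around the hub, while the centrality rules tested in Ref.~\cite{JPF} would recruit the hub itself.

\section{Discussion and Conclusion}

On the sparse random networks studied here, the upper tail of the degree distribution decides whether arbitrarily few fact-checkers always keep real news alive. The dividing line is Gaussian, so Erd\H{o}s--R\'enyi and scale-free networks fall on the same side of it. Long coexistence needs no short cycles, since it can be maintained by trees that reseed one another.

These results concern survival. They do not say that a few fact-checkers give real news a majority, and Theorem~\ref{t:echo}(b) shows that it can remain a small minority. The constants can be extremely small, so there is no conflict with simulations of a few hundred individuals. The stronghold relies on summed payoffs and exponential fitness, and we have not treated synchronous updating.

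Two questions remain open. Theorem~\ref{t:conv} covers a single seed, and we do not prove fast extinction from the balanced start. We also do not know whether the order $\sqrt{N\log N}$ in Theorem~\ref{t:target} is close to optimal.

\section{References}
\begingroup
\renewcommand{\section}[2]{}
\endgroup

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Information}

Give each spreader $x$ a rate-one Poisson clock whose rings carry independent uniform marks $U\in[0,1]$. Let $P_x$ be the probability, in the current state, that an update leaves $x$ playing $A$. After a ring, $x$ plays $A$ exactly when $U\le P_x$. Put $M'=\max(M,|d|)$.

\section{Linking Long-lived Neighborhoods}

\subsection{Tame Vertices and Relays}

A spreader is \emph{tame} if it and all its neighbors have degree at most $K$. To choose $K$, consider the following branching process inside the Galton--Watson tree. The offspring of a spreader of degree at most $K$ are its spreader children, provided that all its children have degree at most $K$. Otherwise it has no offspring. With $s=\Pp(\hat\xi\le K)$, the offspring mean is
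\[
(1-p)\,\E\big[(\hat\xi-1)s^{\hat\xi-1}\mid\hat\xi\le K\big].
\]
By \eqref{eq:super} and Fatou's lemma, we can fix $K$ so that this exceeds one.

A tame vertex with a neighbor playing $X$ adopts $X$ with probability at least
\[
\mu=K^{-1}e^{-2\beta M'K}.
\]
A \emph{relay} of $X$ along a path $x_1,\dots,x_r$, with strengths $\mu_i$, is the following event. Each $x_i$ rings exactly once in $[i-1,i+1]$, this ring lies in $[i-1,i]$, and its mark satisfies $U\le\mu_i$ if $X=A$, or $U>1-\mu_i$ if $X=B$. Its probability is $\prod_i e^{-2}\mu_i$. Suppose that $x_1$ has a neighbor playing $X$ during $[0,1]$, and that $\mu_i$ bounds from below the chance that $x_i$ adopts $X$ when its predecessor plays $X$. Then on the relay each $x_i$ plays $X$ during $[i,i+1]$, whatever happens elsewhere.

\subsection{Refuges}

A \emph{gadget} consists of a spreader hub of degree $D$, a spreader neighbor called the gate, and finitely many spreaders behind the hub. The gate, and its neighbors other than the hub, have degree at most $K$. A \emph{pattern} is a condition on the hub and its descendants that can be checked by exposing a number of edges bounded in terms of $D$. Let $q\in(0,1/2]$ be a lower bound on the probability that a given child in the Galton--Watson tree is a hub with this pattern.

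Consider a sequence of patterns with $D\to\infty$. Suppose each gadget has \emph{full} states, including the all-$X$ state, and \emph{charged} states, each containing an $X$. We call the sequence a \emph{refuge} for $X$ if there are three events with the following properties, each depending only on the rings and marks in the gadget.
\begin{itemize}
\item \emph{Holding}, on $[0,2T]$, has probability tending to one. On it, a gadget that is full at some time in $[0,T]$ is charged throughout $[T,2T]$.
\item \emph{Emission}, on $[0,3]$, has probability at least $\sigma_1$. On it, if the gadget is charged throughout, the gate plays $X$ during $[2,3]$.
\item \emph{Ignition}, on $[0,D]$, has probability at least $\sigma_2$. On it, if a neighbor of the gate other than the hub plays $X$ during $[0,1]$, the gadget becomes full by time $D$.
\end{itemize}
Here $T$, $\sigma_1$, $\sigma_2$ and $q$ depend on $D$, and the bounds are uniform over gadgets with the pattern.

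\begin{lemma}\label{l:link}
There is a constant $L_0$ such that $X$ persists whenever it has a refuge with
\[
T\sigma_1\sigma_2\,q^{L_0}/D\to\infty .
\]
The constant depends only on the law of $\xi$, the payoffs, $\beta$ and $p$. The same $K$ and $L_0$ work for all smaller $p$.
\end{lemma}

\begin{proof}
\emph{One exploration step.} The branching process above is supercritical and has bounded offspring. Hence there are $\theta>0$ and $\rho>1$ with the following property. From any spreader with between $1$ and $K$ unexposed children, and for all large $R$, generation $R$ contains at least $\rho^R$ individuals of degree at least two with probability at least $2\theta$. The same constants work for smaller $p$.

Put $J=\lceil3/\theta\rceil$, and choose $R=O(\log(1/q))$ with $\rho^R\ge J+1/(qs^K)$. A step starts from such a spreader, called a \emph{port}, and exposes $R$ generations. It sets aside $J$ individuals of degree at least two in the last generation as new ports. It then tests the others as gates, requiring the first child to be a hub with the pattern and the remaining children to have degree at most $K$. The tests are independent, and each succeeds with probability at least $qs^K$. So on the tree, with probability at least $\theta$, the step finds a gadget and $J$ new ports. Otherwise we discard what it found. For fixed $D$ a step exposes a bounded number of edges.

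\emph{Exploring the network.} Fix $D$ and the set of fact-checkers, and perform such steps by pairing half-edges. Abandon a step if a pairing hits a vertex already touched; this spoils at most one other waiting port. The degrees are uniformly integrable. Therefore, while at most $\delta N$ vertices have been touched, the law of each pairing is within total variation distance $o_\delta(1)+o_N(1)$ of that of a fresh Galton--Watson child. For small $\delta$, each step thus succeeds with conditional probability at least $0.9\theta$.

The number of waiting ports has bounded increments with conditional mean at least $-2+0.9\theta J>0$. Whenever no port is waiting, start afresh from an untouched spreader of degree between $1$ and $K$. By Azuma's inequality, with high probability there is no restart after the first $\log N$ steps, and $\Omega(N)$ later steps succeed.

These successful steps form a tree with $\Omega(N)$ nodes and maximum degree at most $J+1$. Each node carries a gadget, and different nodes use disjoint vertices if each port is assigned to its own step. The gates of adjacent nodes are joined by a path of at most $3R$ tame vertices. The whole structure is connected and has linear size, so it lies in $\mathcal G$.

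\emph{Comparison with oriented percolation.} A \emph{transfer} between adjacent nodes consists of an emission, a relay along the connecting path, and an ignition, timed to follow one another. It takes time at most $3R+D+3$ and has probability at least $\sigma_1\sigma_2(e^{-2}\mu)^{3R}$. Since $R=O(\log(1/q))$, we can choose $L_0$ so that our hypothesis makes a transfer occur in a given interval of length $T$ with probability tending to one as $D\to\infty$.

Let $v_1,\dots,v_n$ be a depth-first tour of the tree. Consecutive nodes are adjacent, $n=\Omega(N)$, and each node appears at most $J+2$ times. Call $(i,j)$ \emph{open} if the holding event of $v_i$ occurs on $[jT,(j+2)T]$ and transfers from $v_i$ to all its neighbors occur in $[(j+1)T,(j+2)T]$. If $(i,j)$ is open and $v_i$ is full at some time in $[jT,(j+1)T]$, then $v_{i-1}$ and $v_{i+1}$ are full at some time in the next such interval.

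Each site is independent of all but a number of others bounded in terms of $J$ alone. By Ref.~\cite{LSS}, for large $D$ the open sites dominate independent sites of any prescribed density below one. At density close to one, the standard contour estimate \cite{Dur84} applies in a strip of width $n$. It shows that a set $I$ of initial sites of one parity has no open oriented path to level $e^{\kappa'n}$ with probability at most $2^{-|I|}+e^{-\kappa'n}$, for some $\kappa'>0$.

Fix such a $D$. From the balanced start, the gadgets are full independently with probability bounded below, so $|I|\to\infty$ in probability. A single seed lands next to one of the gates, on its tame path, with probability bounded below. With probability bounded below it then does not ring in $[0,1]$ and ignition occurs. The estimate with $|I|=1$ and the strong Markov property finish the proof.
\end{proof}

\section{Strongholds and the Proof of Theorem \ref{t:zero}}

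Call an arm \emph{intact} if both its vertices play $A$. A stronghold is full if all arms are intact, and charged if at least one is.

\begin{lemma}\label{l:hold}
Given the payoffs, $\beta$ and $K$, there are $\varepsilon,\kappa_1>0$ such that the following holds for strongholds with $m=\lfloor\varepsilon D\rfloor$ and $T=e^{\kappa_1D^2}$. There is an event of probability $1-o(1)$ as $D\to\infty$, determined by the clocks and marks of the hub and arms on $[0,2T]$. On this event, if at least $m/5$ arms are intact at some time, the stronghold stays charged from then until time $2T$.
\end{lemma}

\begin{proof}
The hub has $D-m-1$ fact-checker neighbors. For small $\varepsilon$ and large $D$, in every state,
\begin{equation}\label{eq:valve}
\pi_h\ge0\ \text{ if $h$ plays $A$},\qquad \pi_h\le\gamma D/2\ \text{ if $h$ plays $B$}.
\end{equation}
Hence an arm vertex with an $A$-neighbor has $P_x\ge\mu$. The hub has $P_h\ge\mu/D$ whenever it has an $A$-neighbor.

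In an intact arm, $z_i$ cannot change. The vertex $y_i$ changes only by copying a hub that plays $B$, which by \eqref{eq:valve} has probability at most
\[
e^{\beta\gamma D/2+\beta M'K}\le\eta:=e^{-\beta|\gamma|D/3}.
\]
Call a ring of some $y_i$ with $U>1-\eta$ an \emph{error}. Every loss of an intact arm requires an error.

A \emph{reset} is a relay through $h$ with strength $\mu/D$, then through all the $y_i$ in parallel, and then through all the $z_i$, with strengths $\mu$. It fills a stronghold that is charged while it occurs. Its probability is $D^{-1}(e^{-2}\mu)^{2m+1}$, which is at least $\eta^{1/4}$ if $\varepsilon$ is small and $D$ is large.

Divide $[0,2T]$ into windows with lengths between $\eta^{-1/2}$ and $2\eta^{-1/2}$. A window contains no reset with probability at most $\exp(-\eta^{-1/4}/5)$. Its number of errors is Poisson with mean at most $2m\eta^{1/2}$. So it has at least $m/10$ errors with probability at most
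\[
(2m\eta^{1/2})^{m/10}=e^{-\Omega(D^2)}.
\]
For small $\kappa_1$, with probability $1-o(1)$, every window has a reset and fewer than $m/10$ errors.

On that event, suppose at least $m/5$ arms are intact at some time. Fewer than $m/5$ are lost before the end of the next window, so the stronghold stays charged and the reset in that window fills it. Repeating this argument proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:zero}]
Lemma~\ref{l:hold} supplies the holding event. By \eqref{eq:valve}, the gate of a stronghold gadget has $P_g\ge\mu$ whenever it has an $A$-neighbor. For emission take a relay through $h$ and $g$. For ignition take a relay through $g$ followed by a reset. Thus $\sigma_1\sigma_2\ge e^{-O(D)}$.

Some degree in $[2,K]$ has positive probability, and $0<p<1$. A stronghold prescribes the degrees or roles of $O(D)$ vertices besides the hub, so we may take $q=\Pp(\hat\xi=D)e^{-O(D)}$. The moment assumption gives a sequence of values of $D$ along which $\Pp(\hat\xi=D)\ge e^{-o(D^2)}$. Along it,
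\[
T\sigma_1\sigma_2\,q^{L_0}/D\ge e^{\kappa_1D^2-o(D^2)}\to\infty,
\]
and Lemma~\ref{l:link} applies. The Poisson law satisfies the assumption because its mass at $D$ is $e^{-O(D\log D)}$.
\end{proof}

\section{Extinction and the Proof of Theorem \ref{t:conv}}

We work on the Galton--Watson tree, with a spreader root as the only $A$. It suffices to show that if the spreader component of the root is infinite, then almost surely $A$ dies out in finite time after visiting finitely many vertices. Indeed, up to an event of arbitrarily small probability, either the component or the whole history of $A$ then lies in a ball of fixed radius, the latter ending by a fixed time. Local convergence transfers this to the network, where a seed in a bounded component has $T_A=0$.

\subsection{A Dominating Process}

Restrict attention to the infinite spreader component, keeping $k_x$ for the degree in the whole tree. Its \emph{backbone} consists of the vertices with infinitely many descendants in the component. Every backbone vertex has a backbone child. The \emph{block} of a backbone vertex $v$ consists of $v$ and the finite subtrees below its other children.

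Assume $d\ge0$. Every payoff is then at least $-Mk_y$, and every payoff to $A$ is at most $Mk_y$. So a vertex $x$ with a $B$-neighbor adopts $B$ with probability at least
\[
\nu_x=k_x^{-1}\exp\Big(-2\beta M\sum_{y\sim x}k_y\Big),
\]
where the sum is over spreader neighbors. Next suppose that a backbone vertex $v$ and all its descendants play $B$. A backbone child $u$ then has payoff at least $d-Mk_u$. Comparing it with the parent of $v$ gives
\[
P_v\le r_v:=\min(1,\ e^{-\beta d}/\nu_v).
\]

Following the idea of Ref.~\cite{BNNS}, we delay the recovery of a block until everything below it has recovered. In the dominating process each block is \emph{on} or \emph{off}. Initially only the root block is on, and it is all $A$. The rules use the same clocks and marks as the game.
\begin{itemize}
\item An off block is all $B$. If its top vertex $v$ rings with $U\le r_v$ while the parent of $v$ is $A$, the block switches on and becomes all $A$.
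\item An on block with an on child block is held at all $A$.
\item An on block with no on child block is \emph{exposed}. When $x$ in it rings, $x$ becomes $B$ if it has a $B$-neighbor and $U>1-\nu_x$. Otherwise it becomes $A$ if it has an $A$-neighbor, the parent of $v$ being counted as $A$, and is unchanged if it has none. The block switches off when it becomes all $B$.
\end{itemize}
The on blocks always form a rooted subtree. By the two bounds above and induction on the rings, every vertex playing $A$ in the game is $A$ in this process. There is no explosion: the expected number of vertices at depth $n$ grows at most exponentially, while $n$ prescribed clocks ring in order by time $t$ with probability at most $t^n/n!$.

\begin{lemma}\label{l:rec}
Let $S_v$ be the expected time from the switching on of the block of $v$ until it switches off. Put $t_v=\prod_x(k_x+3)/\nu_x$, the product being over this block. Then
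\begin{equation}\label{eq:trees}
S_{\mathrm{root}}\le t_{\mathrm{root}}\sum_{\mathcal T}\ \prod_{v\in\mathcal T\setminus\{\mathrm{root}\}}r_vt_v ,
\end{equation}
where $\mathcal T$ runs over the finite subtrees of the backbone that contain the root.
\end{lemma}

\begin{proof}
First forbid switching on below a fixed depth, so that the chain is finite.

We claim that the block of $v$ is exposed for expected total time at most $t_v$ before it switches off. Let $V$ be the product of $\nu_x/(k_x+3)$ over the $A$-vertices of the block, so that $1/t_v\le V\le1$. While the block is exposed, let $F$ be the set of its $A$-vertices with a $B$-neighbor. This set is nonempty, because the block is connected and $v$ has a backbone child playing $B$.

Each $x\in F$ turns to $B$ at rate $\nu_x$, contributing at least $(k_x+2)V$ to the drift of $V$. A decrease of $V$ requires a ring at a $B$-neighbor of $F$, which includes the switching on of a child block, or a ring at $v$. These contribute at least $-(1+\sum_{x\in F}k_x)V$. The drift is therefore at least $V\ge1/t_v$. Dynkin's formula, applied to the chain watched only while exposed, proves the claim.

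Let $u$ range over the backbone children of $v$, and put $r=\sum_ur_u$. Exposure is interrupted at rate at most $r$. During an interruption $v$ is held at $A$, so the subtrees of the children evolve independently until all are off. Let $H$ be the mean length of an interruption. If $v$ were held at $A$ forever, the long-run fraction of time with all children off could be computed in two ways, giving
\[
\frac1{1+rH}=\prod_u\frac1{1+r_uS_u}.
\]
It follows that
\[
S_v\le t_v(1+rH)=t_v\prod_u(1+r_uS_u).
\]
Expanding this recursion gives \eqref{eq:trees} for the truncated process. The truncated and untruncated processes agree until the forbidden depth is reached. Since there is no explosion, Fatou's lemma removes the truncation.
\end{proof}

It remains to show that the right side of \eqref{eq:trees} has finite expectation on the event that the component is infinite. Write $\mathcal U$ for the union of the blocks of $\mathcal T$.

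\subsection{Case (a)}

We have $r_vt_v\le e^{-\beta d}t_v^2$. Put $f(k)=(k+3)^4e^{4\beta Mk^2}$. A vertex $y$ appears in the definition of $\nu_x$ for at most $k_y$ vertices $x$. Hence
\[
\prod_{v\in\mathcal T}t_v^2\le\prod_yf(k_y),
\]
where $y$ runs over $\mathcal U$ and its spreader neighbors.

Label these vertices \emph{trunk} (in $\mathcal T$), \emph{bush} (in $\mathcal U\setminus\mathcal T$) or \emph{rim} (outside $\mathcal U$). Every child of a trunk vertex is labeled or is a fact-checker. Every child of a bush vertex is a bush vertex or a fact-checker. Give each labeled vertex the weight $f(k_y)$, with an extra factor $e^{-\beta d}$ for trunk vertices. We bound \eqref{eq:trees} by $e^{\beta d}$ times the total weight of all finite labelings that obey these rules.

Let $Q=\E f(\hat\xi)$. Let $Y_n$ and $Z_n$ be the expected total weights of labelings with at most $n$ levels that start at a non-root bush or trunk vertex, respectively. Then $Y_0=Z_0=0$, and independence of the subtrees gives
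\begin{align*}
Y_{n+1}&\le\E\big[f(\hat\xi)(p+Y_n)^{\hat\xi-1}\big],\\
Z_{n+1}&\le e^{-\beta d}\,\E\big[f(\hat\xi)(p+Y_n+Q+Z_n)^{\hat\xi-1}\big].
\end{align*}
Let $p\le1/(4Q)$. Since $\hat\xi\ge3$, induction gives $Y_n\le4Qp^2\le p$. The quantity $\E[f(\hat\xi)(Q+2)^{\hat\xi}]$ is finite by the moment assumption; call it $e^{\beta d_0}$. For $d\ge d_0$, induction gives $Z_n\le1$. The expectation we want is then at most $\E[f(\xi)(Q+2)^{\xi}]<\infty$.

\subsection{Case (b)}

Call a non-root backbone vertex $v$ \emph{clean} if its block is $\{v\}$ and no fact-checker lies within distance two. An $A$-parent has payoff at most $k$. The children of $v$ have payoff $2k$ when $v$ is off, and at least $2(k-1)$ when it is exposed. For clean $v$ we may therefore use $r_v=e^{-\beta k}$ and $\nu_v=1/2$ in the dominating process. This gives $r_vt_v=w:=2(k+3)e^{-\beta k}$.

Any other non-root block with $j$ vertices has $r_vt_v\le e^{O(j)}$, where constants may depend on $k$ and $\beta$. It also has at least $j/2$ fact-checkers within distance two. For $j=1$ this is the definition. For $j>1$ it holds because each of the $j-1$ vertices below $v$ has at least two children, all of which are in the block or are fact-checkers.

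Each fact-checker is within distance two of at most $k^2$ blocks. So, up to a constant factor for the root, the term of $\mathcal T$ in \eqref{eq:trees} is at most $w^{|\mathcal U|}L_1^{\,j(\mathcal U)}$. Here $L_1=L_1(k,\beta)$, and $j(\mathcal U)$ counts the fact-checkers outside $\mathcal U$ and within distance two of it. The set $\mathcal U$ determines $\mathcal T$, and the $k$-regular tree has at most $(ek)^n$ rooted subtrees of size $n$. The expectation is thus at most a constant times
\[
\sum_{n\ge1}\big[\,ekw\,(1+pL_1)^{k^2}\big]^n .
\]
By assumption $ekw<1/2$, so this converges for small $p$. \qed

\section{Survival of Fake News}

Real news persists in both parts of Theorem~\ref{t:echo} by Theorem~\ref{t:zero}. Here we prove the statements about fake news. The upper bound on the consensus time is Lemma~\ref{l:upper}.

\subsection{Heavy Tails}

Take $D\to\infty$ along a sequence with $\Pp(\hat\xi=D)\ge e^{-o(D)}$. Call a child of the hub \emph{quiet} if it is a fact-checker, or if it and all its children have degree at most $K'$. Given $\delta>0$, choose $K'$ so that a child is quiet with probability at least $1-\delta$. The constant $L_0$ of Lemma~\ref{l:link} does not depend on $K'$. We use two patterns, in both of which every child of the hub is quiet.
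\begin{enumerate}
\item[(i)] The hub has no fact-checker neighbor. For small $p$ we can take $q=e^{-O(p+\delta)D}$. Put $\Pi=2D$.
\item[(ii)] The hub has at most $(p+2\delta)D$ fact-checker neighbors, and at least $((1-p)\ell-\delta)D$ spreader neighbors of degree one. By the law of large numbers for children conditioned to be quiet, we can take $q=e^{-O(\delta)D}$. Put $\Pi=(2-6p-12\delta)D$.
\end{enumerate}
The gadget consists of the hub and its spreader neighbors. It is full, and charged, when they all play $B$.

In a full gadget the hub cannot change and has payoff at least $\Pi$. Each of its spreader neighbors therefore has $P_x=O(e^{-\beta\Pi})$. With $T=e^{\beta\Pi}/D^2$, the holding event is that none of their marks in $[0,2T]$ falls below this bound. Emission is automatic, so $\sigma_1=1$.

For ignition, begin with a relay through the gate and the hub. A hub playing $A$ has payoff at most $D$, so the strengths can be taken of order $e^{-\beta D}$ and $1/D$. Require also that the hub does not ring for a further time $5\log D$. During that time we use two stages.

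The first stage raises the payoff of the hub to at least $\sqrt D$. In pattern (i) its payoff is nonnegative, so each neighbor adopts $B$ with probability bounded below. We relay to $\lceil\sqrt D\rceil$ specified neighbors in parallel, at cost $e^{-O(\sqrt D)}$. In pattern (ii) we require every spreader neighbor of degree one to ring within time $2\log D$, which has probability $1-o(1)$. They all copy the hub, whose payoff is then at least $(2(1-p)\ell-4p-10\delta)D$. This exceeds $\sqrt D$ when $p<\ell/(2+\ell)$, $\delta$ is small and $D$ is large.

While $\pi_h\ge\sqrt D$, every spreader neighbor has $P_x=O(e^{-\beta\sqrt D})$. In the second stage, of length $2\log D$, require that each of them rings and that no mark falls below this bound. This has probability $1-o(1)$. On it the payoff of the hub never decreases, and the gadget becomes full.

Thus $\sigma_2\ge e^{-\beta D-o(D)}$, and
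\[
\frac1D\log\big(T\sigma_1\sigma_2q^{L_0}/D\big)\ge
\begin{cases}\beta-O(p+\delta)-o(1)&\text{in (i)},\\ \beta(1-6p)-O(\delta)-o(1)&\text{in (ii)}.\end{cases}
\]
Lemma~\ref{l:link} applies in (i) for small $p$ and $\delta$, and in (ii) for the stated range of $p$ and small $\delta$. This proves Theorem~\ref{t:echo}(a). \qed

\subsection{Erd\H{o}s--R\'enyi Networks}

Put $\delta=(1-11p)/100$. We may assume $\varepsilon\le\delta/30$. Fix $t_1$ with $e^{-t_1}=\varepsilon/8$. Below, $\kappa_2>0$ does not depend on $\lambda$, and $\lambda$ is large.

Call a vertex \emph{regular} if its numbers of fact-checker neighbors, initial $A$-neighbors and initial $B$-neighbors are within $\delta\lambda$ of $p\lambda$, $(1-p)\lambda/2$ and $(1-p)\lambda/2$. Let $Z_0$ consist of the irregular vertices, their neighbors, and the spreaders with a mark at most $2\lambda e^{-\beta\delta\lambda}$ during $[0,t_1]$. The following hold with high probability.
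\begin{enumerate}
\item[(F1)] The size of $Z_0$, and the total degree of the irregular vertices, are at most $n_0=\lceil e^{-\kappa_2\lambda}N\rceil$.
\item[(F2)] Every set of $j\le3\lambda n_0$ vertices, $j\ge1$, spans fewer than $(1+\delta/4)j$ edges.
\item[(F3)] Any two disjoint sets of sizes at least $N/3$ and $10N/\lambda$ are joined by an edge.
\end{enumerate}
Chernoff bounds and the law of large numbers for local counts give (F1). The probability that (F2) fails is at most $\sum_j[e(e\lambda)^{1+\delta/4}(j/N)^{\delta/4}]^j=o(1)$. The probability that (F3) fails is at most $4^Ne^{-10N/3}$.

\emph{Fake news takes the majority.} Call a spreader \emph{deviant} once one of its updates has left it playing $A$. Any other spreader is in its initial state or plays $B$. A regular spreader with fewer than $\delta\lambda$ deviant neighbors therefore has payoff
\[
\text{at most }\Big(\frac{1+p}2+3\delta\Big)\lambda\text{ as an }A,\qquad
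\text{at least }(1-5p-8\delta)\lambda\text{ as a }B.
\]
The gap is $39\delta\lambda$. Suppose $x$ and all its neighbors are regular and have fewer than $\delta\lambda$ deviant neighbors. Then $x$ has a $B$-neighbor, and $P_x\le2\lambda e^{-\beta\delta\lambda}$.

Enlarge $Z_0$ as follows. While some regular vertex not yet picked has at least $\delta\lambda$ neighbors in the current set, pick it, and add it and its neighbors. By the preceding bound and induction on the rings, every deviant up to time $t_1$ lies in the final set.

Suppose the procedure lasts $n_0$ steps. Let $Y$ be the set of the first $n_0$ picked vertices and $Z$ the set obtained at that point. Picking $y$ adds at most $1+k_y-\delta\lambda$ vertices, so
\[
|Z|\le2n_0+\sum_{y\in Y}k_y-\delta\lambda n_0\le3\lambda n_0 .
\]
By (F2), $Y$ spans at most $2n_0$ edges. The number of edges spanned by $Z$ is then at least
\[
\sum_{y\in Y}k_y-2n_0\ge|Z|+(\delta\lambda-4)n_0\ge(1+\delta/4)|Z|,
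\]
contradicting (F2). So there are at most $3\lambda n_0$ deviants. With high probability at most $2e^{-t_1}N$ spreaders have not rung, and hence at most $\varepsilon N/2$ play $A$ at time $t_1$.

\emph{It keeps the majority.} Consider any state with $W\le\varepsilon N$ real news sharers. Call a vertex \emph{strong} if it is regular, plays $B$, and has fewer than $\delta\lambda$ neighbors playing $A$. Its payoff is at least $(2-6p-10\delta)\lambda\ge1.35\lambda$. A regular $A$ has payoff at most $1.03\lambda$.

By (F1), the $A$-vertices have total degree at most $3\varepsilon\lambda N$. So at most $N/10$ vertices have $\delta\lambda$ or more $A$-neighbors. With high probability there are at most $N/10$ fact-checkers, and then at least $N/2$ vertices are strong. By (F3) and (F1), all but $O(N/\lambda)$ spreaders are regular, have only regular neighbors, and have a strong neighbor. Each of these has $P_x\le2\lambda e^{-\beta\lambda/4}$. Therefore $\sum_xP_x\le\varepsilon N/10$.

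It follows that $W$ increases at rate at most $\varepsilon N/10$ and decreases at rate at least $W-\varepsilon N/10$. In the range $[\varepsilon N/2,\varepsilon N]$, a step down is at least four times as likely as a step up. Each excursion into this range crosses it with probability $O(2^{-\varepsilon N})$. With high probability there are at most $2Ne^{\kappa N}$ updates by time $e^{\kappa N}$, so for small $\kappa$ no crossing occurs. Since $|\mathcal G|>N/2$ for large $\lambda$, fake news remains present in $\mathcal G$. This proves Theorem~\ref{t:echo}(b). \qed

\section{Consensus Time and the Proof of Theorem \ref{t:target}}

\begin{lemma}\label{l:upper}
Let $a,b\ge0$. On a network with $N$ vertices and at most $\bar kN$ edges, a given spreader component reaches consensus by time $e^{O(N\log N)}$ with probability $1-o(1)$, uniformly over placements and initial states.
\end{lemma}

\begin{proof}
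Every $A$ has fitness at least one. So if $x$ has an $A$-neighbor, then $P_x\ge N^{-1}e^{-\beta M'k^*}$, where $k^*$ is the largest degree of a $B$-neighbor of $x$, or zero if there is none.

From a state containing both strategies, convert the $B$-vertices in the following order. After converting $x$, convert a $B$-neighbor of $x$ of largest degree if one exists. Otherwise, and at the start, convert any $B$ with an $A$-neighbor. Each vertex supplies the value $k^*$ at most once, because it is converted immediately afterwards. So the values of $k^*$ sum to at most $2\bar kN$.

The next updates in the component follow this order and succeed with probability at least $N^{-2N}e^{-2\beta M'\bar kN}$. Repeating the attempt in successive groups of $N$ updates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:target}]
Take $\varepsilon$ from Lemma~\ref{l:hold}. From the balanced start each arm is intact with probability $1/4$, so at least $m/5$ are intact with high probability. By Lemma~\ref{l:hold}, real news then survives until time $e^{\kappa_1L^2N\log N}$ with high probability. For large $L$, Lemma~\ref{l:upper} shows that the component reaches consensus before that time. The consensus must be real news.
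\end{proof}

\end{document}
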